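# Deployment Time for Decision-Dependent Risk Minimization with Heterogeneous Geometric Decay

Claude

*Autonomous unpublished manuscript*

## Abstract

Ray, Drusvyatskiy, Fazel and Ratliff minimize a smooth, strongly convex, decision-dependent risk in a geometrically decaying environment. They hold each decision for an epoch of about $\tau\log(1/\varepsilon)$ steps, where $\tau$ is the relaxation time and $\varepsilon$ the target mean squared error. With loss feedback in dimension $d$, they use order $d^2/\varepsilon^2$ epochs. This paper asks how much of this waiting is necessary when the decay rate varies across the population and several samples may be drawn per step.

Suppose relaxation times may differ by a fixed factor larger than one, and the sample budget is $\varepsilon^{-p}$ with $p\ge2$ fixed. Then $\Theta(d\tau\log(1/\varepsilon))$ steps, the duration of $\Theta(d)$ epochs, are necessary and sufficient. This holds for small $\varepsilon$ when $\log^2d\le\log(1/\varepsilon)$ and $\log^2(d\log(1/\varepsilon))\le\tau\le\exp(\varepsilon^{-1/30})$. For first order feedback and for affine responses, with the dimension and range of rates fixed, the least time at the static sample complexity is determined together with its leading constant.

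## 1 Introduction

A population reacts gradually to a new price or a new classifier. A decision-maker who wants the decision that is best in the long run therefore spends two resources, samples and time. More sensors can supply more samples, but they do not make the population react faster.

Ray et al. (2022) model the reaction as a geometric decay with rate $\lambda$, so the relaxation time is $\tau=1/(1-\lambda)$. Their algorithms let the population settle before every stochastic gradient step. Each sample thus costs a full epoch of order $\tau\log(1/\varepsilon)$ steps.

One could instead sample during the transient and extrapolate. With a single known rate, the distributions at two consecutive steps determine the limit. A single rate is an idealization, however. The rates that Ray et al. estimate for four adjacent parking blocks range from $0.793$ to $0.996$, and each is an average of estimates for different weekdays. Waiting is insensitive to such variation, because it only needs a bound on the slowest rate. We ask how far any method can improve on waiting when each part of the population decays at its own unknown rate.

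### 1.1 Contributions

We keep the assumptions of Ray et al. on the loss and the distribution map, and let the decay rates lie in a known interval of positive length. Algorithms run for $T$ steps and draw $S$ samples in total.

- **Lower bound (Theorem 1).** If the response of the population is unknown, then $T$ adaptive deployments in dimension $d$ are worth no more than $T/d$ steps of a scalar extrapolation problem. The loss is a factor polynomial in $d$, $\log S$ and $\log\tau$.
- **Zero order oracle (Theorem 2, Corollary 1).** In the range given in the abstract, the optimal time is $\Theta(d\tau\log(1/\varepsilon))$, compared with $\tilde O(d^2\tau/\varepsilon^2)$ in Ray et al. If the rates may be anywhere in $[0,\lambda]$, the optimal time is
$$\Theta\!\left(d\tau\,\frac{\log^2(1/\varepsilon)}{\log S}\right)$$
over the range of budgets stated in Corollary 1.
- **First order oracle and affine responses (Theorem 3, Corollary 2).** For a fixed dimension and interval of rates, the lower bound on the error is attained up to powers of $\log S$. This gives the leading constant of the least time compatible with $\varepsilon^{-1-o(1)}$ samples.

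The main technical step is a determinant identity. The biases of $d$ linear estimators form a $d\times d$ matrix of polynomials in the decay rate. Each entry can have degree $T$, yet the determinant also has degree at most $T$, whatever decisions were deployed.

The upper bounds apply in particular to the single-rate model. The lower bounds require a spread of rates, and we do not claim them for a single rate.

### 1.2 Related work

**Performative prediction.** The framework is due to Perdomo et al. (2020), and the convexity conditions used here to Miller et al. (2021). Brown et al. (2022) introduced environments with state and studied stable points. Apart from Ray et al., the closest work is Izzo et al. (2022), who avoid waiting by fitting a parametric model of the dynamics. Liu et al. (2023) give a derivative-free method for decision-dependent Markovian data. These papers do not determine the least time needed to find the optimum.

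**Zero order optimization.** Zhang et al. (2026) give sharp static sample complexities under higher-order smoothness. Prokhorov et al. (2026) give matching bounds under Markovian noise whose dynamics do not depend on the decisions. Our precision schedule is in the spirit of cascaded iterative refinement (Kiełbasiński, 1981). Tracking gradients through Hessian-vector products appears in Arjevani et al. (2020).

**Stable extrapolation.** Accelerating a sequence with Chebyshev polynomials is classical (Golub and Varga, 1961). The conflict between acceleration and coefficient size is studied by Scieur et al. (2016) and Barré et al. (2020), and our scalar exponent is a potential-theoretic version of their polynomial problem. Brown and Grabovsky (2024) find sharp power laws for extrapolating completely monotone functions. A rate of the form $\log^2/\log$ also arises in support size estimation (Wu and Yang, 2019). In these problems the observer has no control input. Our lower bound also uses the duality between linear estimators and hard perturbations (Donoho, 1994) and the van Trees argument (Gill and Levit, 1995).

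## 2 Preliminaries

The population consists of types $\omega$ with an unknown distribution $\nu$. Type $\omega$ has an unknown rate $\lambda_\omega$ in a known interval $I=[\lambda_-,\lambda]$, where $0\le\lambda_-<\lambda<1$. When $x_t$ is deployed, its distribution evolves by
$$p_t^\omega=\lambda_\omega p_{t-1}^\omega+(1-\lambda_\omega)\mathcal D_\omega(x_t).$$
Types are not observed. Put $p_t=\int p_t^\omega\,d\nu$ and $\mathcal D(x)=\int\mathcal D_\omega(x)\,d\nu$. The model of Ray et al. is the case of one type. The relaxation time and the spread are
$$\tau=\frac1{1-\lambda},\qquad \kappa=\frac{1-\lambda_-}{1-\lambda}\in(1,\tau].$$
The goal is the minimizer $x^*$ of $\mathcal L(x)=\mathbb E_{z\sim\mathcal D(x)}\ell(x,z)$ over $\mathcal X\subset\mathbb R^d$.

**Assumption 1 (Standing; as in Ray et al.).**

a. $\mathcal X$ is closed and convex, and $r\mathbb B\subseteq\mathcal X\subseteq R\mathbb B$, where $\mathbb B$ is the unit ball.

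b. On $\mathcal X\times\mathcal Z$, the loss is $L$-Lipschitz, has a $\beta$-Lipschitz gradient, and is $\xi$-strongly convex in $x$.

c. $\mathcal D$ is $\gamma$-Lipschitz in the Wasserstein-1 distance, and $\alpha:=\xi-2\gamma\beta>0$.

d. (Mixture dominance.) The map $y\mapsto\mathbb E_{z\sim\mathcal D(y)}\ell(x,z)$ is convex for each $x$.

e. $\nabla\mathcal L$ is $G$-Lipschitz and $\nabla^2\mathcal L$ is $H$-Lipschitz.

Under these conditions $\mathcal L$ is $\alpha$-strongly convex (Miller et al., 2021, Theorem 3.1).

**Definition 1.** Let $T\ge1$ and $S\ge8$. A $(T,S)$-*algorithm* deploys $x_1,\dots,x_T\in\mathcal X$ and returns $\hat x$. At each time $t=0,\dots,T$ it may draw independent samples from $p_t$, at most $S$ in total. All choices may be adaptive and randomized. It has *accuracy* $\varepsilon$ if $\mathbb E\|\hat x-x^*\|^2\le\varepsilon$ on every instance.

We consider three information settings, each with an associated number $q$. The first two are those of Ray et al.

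- **Zero order** ($q=d$). We have $|\ell|\le\ell_*$, and a sample reveals only $\ell(x_t,z)$.
- **First order** ($q=1$). $\mathcal D(x)$ is the translate of $\mathcal D(0)$ by $Ax$, with $\mathcal Z+A\mathcal X\subseteq\mathcal Z$. Both $A$ and $\ell$ are known, and a sample reveals $z$.
- **Affine** ($q=d$). The unknown map $x\mapsto\mathcal D(x)$ is affine as a map into measures, and $p_0=\mathcal D(0)$. The loss is known, $|\ell|\le\ell_*$, and a sample reveals $z$. An example is a parking space whose probability of being occupied is affine in the prices.

The parameters in Assumption 1 and $\ell_*$ are fixed, and the constants $c,C$ may depend on them. The lower bounds use instances with $r=R=\xi=G=1$, $\beta=\ell_*=2$, $L=3$, $\gamma=1/8$ and $H=0$. We assume that the class under consideration contains these. Throughout,
$$k=\log(1/\varepsilon),\qquad\Lambda=\tfrac12\log S\ge1.$$

Suppose $x$ is held fixed for $n$ steps after time $t_*$. For a polynomial $g(w)=\sum_{t=0}^nc_tw^t$ with $g(1)=1$, unrolling the dynamics gives
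$$\sum_{t=0}^nc_t\,p_{t_*+t}=\mathcal D(x)+\int g(\lambda_\omega)\big(p_{t_*}^\omega-\mathcal D_\omega(x)\big)\,d\nu.\tag{1}$$
Waiting is the choice $g(w)=w^n$. A good $g$ is small on $I$, which controls bias, and has moderate coefficients, which controls noise. The next definition measures this trade-off.

**Definition 2.** Call a subharmonic function $u$ on $\mathbb C$ *admissible* for $(n,\Lambda)$ if $u\le0$ on $I$ and $u(w)\le\Lambda+n\log^+|w|$ everywhere. The *extrapolation exponent* $E(n,\Lambda)$ is the supremum of $u(1)$ over admissible $u$.

The function $E$ is nondecreasing in both arguments and positively homogeneous, and $0\le E\le\Lambda$. In particular,
$$E(sn,\Lambda)\le sE(n,\Lambda)\quad\text{for }s\ge1.\tag{2}$$
Let $K(y)=\int_0^1[(1-v^2)(1-y^2v^2)]^{-1/2}dv$ be the complete elliptic integral, and put
$$a=\frac{1-\lambda}{1+\lambda},\qquad a'=\frac{1-\lambda_-}{1+\lambda_-},\qquad s_I=2aK(a/a').$$

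**Lemma 1.** Let $n,\Lambda>0$.

a. For $1<\kappa'\le\kappa$ and $\rho\ge2$,
$$E(n,\Lambda)\le\frac{2(\Lambda+\rho\kappa'n/\tau)}{(\sqrt{\kappa'}-1)\log\rho}.$$

b. If $\lambda_-=0$ and $\tau\ge4$, then $E(n,\Lambda)\le15\sqrt{n\Lambda/\tau}$.

c. $E(n,\Lambda)=\Lambda$ if and only if $\Lambda\le s_In$.

The proof is in Appendix A.

## 3 Algorithms & Complexity Analysis

### 3.1 Lower Bound

An algorithm need not work in epochs. It could perturb all coordinates at once, at different frequencies, and adapt the perturbations to the data. The next lemma shows that every schedule leaves some change in the population nearly invisible.

**Lemma 2 (Hidden direction).** There are rates $\lambda_1,\dots,\lambda_J\in I$, depending only on $I$ and $\Lambda$, with $J\le6\Lambda\log_2(2\tau)$ and the following property. Given any $v_1,\dots,v_T$ in the unit ball of $\mathbb R^q$, put
$$h_t(w)=(1-w)\sum_{s=1}^tw^{t-s}v_s,\qquad \mu_t(V)=\sum_{j=1}^J\langle V_j,h_t(\lambda_j)\rangle .$$
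Then some $V\in(\mathbb R^q)^J$ satisfies
$$\sum_j\|V_j\|\le1,\qquad\max_{t\le T}|\mu_t(V)|\le e^{-\Lambda},\qquad\Big\|\sum_jV_j\Big\|\ge\frac{e^{-E(T/q,\Lambda)}}{20q\Lambda}.$$

Here $V_j$ is a change in the response of type $j$. Its effect on the data at time $t$ is $\mu_t(V)$, and its long-run effect is $\sum_jV_j$.

**Theorem 1.** In each of the three settings, for every $(T,S)$-algorithm there is an instance satisfying Assumption 1 on which
$$\mathbb E\|\hat x-x^*\|^2\ge\frac{c\,e^{-2E(T/q,\Lambda)}}{q^4\Lambda^5\log^3(2\tau)},$$
where $c>0$ is an absolute constant.

The hard instances have a quadratic risk. In the first order setting, their types differ only in their rates. In the other two settings they also differ in their responses. Both proofs are in Appendix B.

### 3.2 Zero Order Method

The basic operation estimates one value of $\mathcal L$. Its duration is quadratic in the number of digits requested, up to a term of order $\sqrt\tau$ per digit. Coarse estimates are therefore cheap.

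**Lemma 3 (Value estimates).** Let $x\in\mathcal X$, $y\ge1$ and $\varepsilon\le1/2$, and let $j_*\ge1$ be an integer. From any state of the population, one can estimate $\mathcal L(x)$ within $5\ell_*e^{-y}$, with probability at least $1-\varepsilon^2$, using at most
$$\tau y^2/j_*+4y\sqrt\tau\ \text{ steps}\qquad\text{and}\qquad Cke^{3j_*+2y}\ \text{ samples}.$$

Finite differences turn $O(d)$ such estimates into either of two routines (Appendix C.2):

- $\mathrm{Grad}(x,\delta)$ returns $\nabla\mathcal L(x)$ within $\delta$.
- $\mathrm{Hess}(x,v,\delta)$ returns $\nabla^2\mathcal L(x)v$ within $\delta\|v\|$.

Calling Grad at every step of gradient descent would lose a factor of $k$. Algorithm 1 instead obtains most gradients by correcting an earlier one with a coarse Hessian-vector product.

> **Algorithm 1: Multi-Precision Zero Order Method**
>
> **Initialization.** Set $x_1=0$, $\eta=\alpha/G^2$, $\vartheta=1-\alpha^2/(4G^2)$ and $j_*=\lfloor(\log S)/20\rfloor$. Let $N$ be least with $2R\vartheta^N\le\sqrt{\varepsilon/2}$, and let $B$ be the power of two in $(N/200,N/100]$. Fix a constant $t_0\ge200$ with $32HR\vartheta^{t_0-4}\le\alpha(1-\vartheta)$.
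>
> **For** $t=1,\dots,N-1$:
> 1. Set $b_t=\gcd(t,B)$ and $\delta_t=\frac{\alpha R}2\vartheta^{t+2b_t}$.
> 2. If $t\le t_0b_t$, set $\hat g_t=\mathrm{Grad}(x_t,\delta_t)$.
> 3. Otherwise, with $t'=t-b_t$, set $\hat g_t=\hat g_{t'}+\mathrm{Hess}\big(x_{t'},\,x_t-x_{t'},\,\frac{\alpha(1-\vartheta)}{16}\vartheta^{3b_t}\big)$.
> 4. Update $x_{t+1}=\operatorname{proj}_{\mathcal X}(x_t-\eta\hat g_t)$.
>
> **Return** $x_N$.

In the algorithm, $t$ counts gradient updates, each of which takes many steps of the environment.

**Theorem 2.** Consider the zero order setting under Assumption 1. Let $\varepsilon$ be sufficiently small, $d\le\varepsilon^{-1/30}$ and $S\ge\varepsilon^{-2}$. Algorithm 1 has accuracy $\varepsilon$, draws at most $S$ samples, and runs for
$$T\le Cdk\left(\tau\,\frac{k+\log^2d}{\log S}+\sqrt\tau\,\log(dk)\right)$$
steps. With at most $S$ additional steps, it can be run with at most one sample per step.

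Let $T^*$ be the least $T$ for which some zero order $(T,S)$-algorithm has accuracy $\varepsilon$.

**Corollary 1 (Main result for the zero order oracle).** Let $\varepsilon$ be sufficiently small and $\max\{d,\log\tau,\log S\}\le\varepsilon^{-1/30}$.

a. Fix $p\ge2$ and $\kappa_0>1$. If $\kappa\ge\kappa_0$ and $\varepsilon^{-2}\le S\le\varepsilon^{-p}$, then $T^*\ge c(p,\kappa_0)\,d\tau k$. If also $\log^2d\le k$ and $\tau\ge\log^2(dk)$, then
$$T^*=\Theta\big(d\tau\log(1/\varepsilon)\big).$$

b. If $\lambda_-=0$ and $\tau\ge4$, then $T^*\ge c\,d\tau k^2/\log S$. If also $\log^2d\le k$ and $2k\le\log S\le k\sqrt\tau/\log(dk)$, then
$$T^*=\Theta\big(d\tau\log^2(1/\varepsilon)/\log S\big).$$

c. Suppose $\lambda_-=0$, $\log^2d\le k$ and $\tau\ge\varepsilon^{-3}$. If the budget $S$ is replaced by a limit of one sample per step, the least horizon is $\Theta\big(d\tau\log^2(1/\varepsilon)/\log\tau\big)$.

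The proofs are in Appendix C.

### 3.3 First Order and Affine Methods

In these settings, $\mathcal L$ is determined by the distributions at a few fixed decisions. Put $y_0=0$ and $y_i=re_i$. Then
$$\nabla\mathcal L(x)=\sum_i\mathbb E_{z\sim\mathcal D(y_i)}\psi_i(x,z).\tag{3}$$
In the first order setting the only term is $\psi_0=\nabla_x[\ell(x,z+Ax)]$. In the affine setting, $\psi_i=\nabla_x[\chi_i(x)\ell(x,z)]$ for $0\le i\le d$, where the $\chi_i(x)$ are the barycentric coordinates of $x$ with respect to $y_0,\dots,y_d$.

**Lemma 4 (Near-optimal weights).** For every integer $n\ge1$ there is a real polynomial $g(w)=\sum_{t=0}^nc_tw^t$ with $g(1)=1$ and
$$\max_I|g|+e^{-\Lambda}\|c\|_1\le C_I\Lambda^3e^{-E(n,\Lambda)},$$
where $C_I$ depends only on $I$.

The left side is convex in $c$, so suitable weights can be found by convex optimization. A *weighted sample* from an epoch is obtained as follows. Choose an offset $t$ with probability $|c_t|/\|c\|_1$, draw $z$ at that offset, and attach the weight $\|c\|_1\operatorname{sign}c_t$.

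> **Algorithm 2: Extrapolation from $q$ Epochs**
>
> **Initialization.** Set $N=\lceil2G^2\Lambda/\alpha^2\rceil$ and $s=\lfloor S/((q+1)N)\rfloor$. If $s=0$, return $0$.
>
> 1. In the first order setting, hold $y_0$ for $n$ steps. In the affine setting, draw $Ns$ samples of weight one from $p_0$, and then hold each of $y_1,\dots,y_d$ for $n$ steps. Collect $Ns$ weighted samples from each epoch.
> 2. Offline, run $N$ projected gradient steps of size $\alpha/G^2$ from $0$. At each step, estimate each term of (3) from $s$ unused samples.
>
> **Return** the last iterate.

**Theorem 3.** In the first order and affine settings, under Assumption 1, Algorithm 2 is a $(qn,S)$-algorithm with
$$\mathbb E\|\hat x-x^*\|^2\le C\,C_I^2\,q^4\Lambda^7e^{-2E(n,\Lambda)}.$$

The exponent is the same as in Theorem 1. For affine responses, probing one coordinate at a time therefore achieves the best exponent among all adaptive schedules.

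**Corollary 2 (Main result for first order and affine feedback).** Fix $I$ and $d$, and let $\varepsilon\to0$. In these two settings, accuracy $\varepsilon$ is attainable with $\lceil\varepsilon^{-1}\log^8(1/\varepsilon)\rceil$ samples in
$$T=(1+o(1))\,\frac{q\log(1/\varepsilon)}{4aK(a/a')}$$
steps. No algorithm with $\varepsilon^{-1-o(1)}$ samples has a smaller leading constant.

At step size of order $\varepsilon$, one epoch of the first order method of Ray et al. lasts $(1+o(1))k/(2\log(1/\lambda))$ steps. The optimal total time in that setting is shorter than this by the factor $2aK(a/a')/\log(1/\lambda)$. For $I=[0,\lambda]$, the factor tends to $\pi/2$ as $\lambda\to1$. For $I=[0.959,0.993]$, the range of their Beach Street estimates, it is about $1.58$. The proofs are in Appendix D.

## 4 Discussion and Future Directions

In the regimes above, the number of epochs can be reduced until it no longer depends on $\varepsilon$. With a fixed spread of rates and polynomially many samples, the time scale $\tau\log(1/\varepsilon)$ cannot be avoided, and an unknown response multiplies it by $d$.

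Several questions remain. The leading constant is open for general zero order feedback, as is the tight order when $\log^2d\gg\log(1/\varepsilon)$. We have not optimized the dependence on the condition number. Algorithm 1 relies on the Lipschitz Hessian, and we do not know whether $O(d)$ epochs suffice without it.

## References

- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, A. Sekhari, K. Sridharan. Second-order information in non-convex stochastic optimization: power and limitations. COLT, 2020.
- M. Barré, A. Taylor, A. d'Aspremont. Convergence of constrained Anderson acceleration. arXiv:2010.15482, 2020.
- G. Brown, S. Hod, I. Kalemaj. Performative prediction in a stateful world. AISTATS, 2022.
- H. Brown, Y. Grabovsky. On feasibility of extrapolation of completely monotone functions. arXiv:2401.15178, 2024.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.* 22, 1994.
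- R. Gill, B. Levit. Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli* 1, 1995.
- G. Golub, R. Varga. Chebyshev semi-iterative methods, successive overrelaxation iterative methods, and second order Richardson iterative methods. *Numer. Math.* 3, 1961.
- Z. Izzo, J. Zou, L. Ying. How to learn when data gradually reacts to your model. AISTATS, 2022.
- A. Kiełbasiński. Iterative refinement for linear systems in variable-precision arithmetic. *BIT* 21, 1981.
- H. Liu, Q. Li, H.-T. Wai. Two-timescale derivative free optimization for performative prediction with Markovian data. arXiv:2310.05792, 2023.
- J. Miller, J. Perdomo, T. Zrnic. Outside the echo chamber: optimizing the performative risk. ICML, 2021.
- T. Ohsawa. On the extension of $L^2$ holomorphic functions II. *Publ. RIMS* 24, 1988.
- J. Perdomo, T. Zrnic, C. Mendler-Dünner, M. Hardt. Performative prediction. ICML, 2020.
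- B. Prokhorov, S. Chebykin, A. Gasnikov, A. Beznosikov. Gradient-free approaches is a key to an efficient interaction with Markovian stochasticity. arXiv:2601.01160, 2026.
- M. Ray, D. Drusvyatskiy, M. Fazel, L. Ratliff. Decision-dependent risk minimization in geometrically decaying dynamic environments. arXiv:2204.08281, 2022.
- D. Scieur, A. d'Aspremont, F. Bach. Regularized nonlinear acceleration. NeurIPS, 2016.
- Y. Wu, P. Yang. Chebyshev polynomials, moment matching, and optimal estimation of the unseen. *Ann. Statist.* 47, 2019.
- H. Zhang et al. Sharp minimax rates for highly smooth strongly convex zeroth-order optimization. arXiv:2610.00276, 2026.

## Appendix A. Technical Lemmas and Notation

Write $\phi_m(w)=\frac1m\sum_{j=0}^{m-1}w^j$. Then $\phi_m(1)=1$, and on the closed unit disc $|\phi_m|\le1$ and $|(1-w)\phi_m(w)|\le2/m$.

Let $\eta=\alpha/G^2$. By strong convexity and smoothness, $x\mapsto x-\eta\nabla\mathcal L(x)$ is Lipschitz with constant $\sqrt{1-\alpha^2/G^2}$. Projection is nonexpansive, so for any $x\in\mathcal X$ and any $\hat g$,
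$$\|\operatorname{proj}_{\mathcal X}(x-\eta\hat g)-x^*\|\le\Big(1-\frac{\alpha^2}{2G^2}\Big)\|x-x^*\|+\eta\|\hat g-\nabla\mathcal L(x)\|.\tag{4}$$

We use the following case of the $L^2$ extension theorem.

**Lemma 5 (Ohsawa, 1988).** There is an absolute constant $C_0$ with the following property. If $\varphi$ is subharmonic on $\mathbb C$ and $\varphi(w_0)>-\infty$, then some entire function $f$ satisfies $f(w_0)=1$ and
$$\int_{\mathbb C}|f|^2e^{-\varphi}(1+|w-w_0|^2)^{-2}\,d\mathrm{Area}\le C_0e^{-\varphi(w_0)}.$$

### Proof of Lemma 1

**(a)** In the variable $s=\tau(1-w)$, the interval $I$ becomes $[1,\kappa]$. The Green function of the complement of $[1,\kappa']$, with pole at infinity, is
$$\Gamma(s)=\operatorname{arcosh}\frac{|s-1|+|s-\kappa'|}{\kappa'-1},\qquad\Gamma(0)=\log\frac{\sqrt{\kappa'}+1}{\sqrt{\kappa'}-1}\le\frac2{\sqrt{\kappa'}-1}.$$
On the circle $|s|=\rho\kappa'$ we have $\Gamma\ge\log\rho$, and every admissible $u$ is at most $\Lambda+\rho\kappa'n/\tau$. The maximum principle in the slit disc gives $u\le(\Lambda+\rho\kappa'n/\tau)\Gamma/\log\rho$. Evaluate at $s=0$.

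**(b)** Here $\kappa=\tau$. There are three cases.

- If $n\ge\tau\Lambda/4$, use $E\le\Lambda$.
- If $\Lambda\le n<\tau\Lambda/4$, use (a) with $\kappa'=\tau\Lambda/n$ and $\rho=e$. This gives $E\le4(1+e)\sqrt{n\Lambda/\tau}$.
- If $n<\Lambda$, take $\kappa'=\tau$. The function $u-n\Gamma$ is subharmonic off $I$, bounded above, and nonpositive on $I$. Hence it is nonpositive everywhere, and $E\le4n/\sqrt\tau\le4\sqrt{n\Lambda/\tau}$.

**(c)** Let $h$ be the harmonic measure of $I$ in the unit disc slit along $I$. The map $\zeta=(1-w)/(1+w)$ sends this domain to the right half-plane slit along $[a,a']$. In the first quadrant,
$$h=\frac{a'}{K(a/a')}\operatorname{Re}\int_0^\zeta\frac{dv}{\sqrt{(a^2-v^2)(a'^2-v^2)}}.$$
Indeed, the right side is bounded, vanishes on the imaginary axis, equals one on $[a,a']$, and has zero normal derivative on the rest of the positive axis.

At $\zeta=iy$ we have $|d\zeta/dw|=(1+y^2)/2$. So the inward normal derivative of $h$ on the unit circle is
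$$\frac{a'(1+y^2)}{2K(a/a')\sqrt{(a^2+y^2)(a'^2+y^2)}}\le\frac1{s_I}.$$
The inequality uses $a,a'\le1$, and equality holds at $w=1$.

Define $U=\Lambda(1-h)$ in the disc and $U=\Lambda+n\log|w|$ outside. By the maximum principle, every admissible $u$ is at most $U$.

If $\Lambda\le s_In$, the radial derivative of $U$ has a nonnegative jump across the circle. Also, $U$ attains its minimum at every point of $I$. So $U$ is subharmonic and admissible, and $E=U(1)=\Lambda$.

If $\Lambda>s_In$, the mean of $U$ over $|w-1|=\delta$ is $\Lambda+\frac\delta\pi(n-\Lambda/s_I)+O(\delta^2)$. This is less than $\Lambda$ for small $\delta$, and it bounds $u(1)$ for every admissible $u$. ∎

## Appendix B. Proofs for the Lower Bound

### B.1 Proof of Lemma 2

**Choice of rates.** Split $I$ into at most $\log_2(2\tau)$ intervals, on each of which $1-w$ varies by a factor of at most two. Take $P=\lceil2\Lambda\rceil+3\le6\Lambda$ Chebyshev nodes in each interval. These nodes are the $\lambda_j$.

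For $|w|<1$ we have $\|h_t(w)\|\le|1-w|/(1-|w|)$. Consider one of the intervals, with half-length $l$. Each of its points $w_0$ has $1-w_0\ge2l$, so $\|h_t\|\le3$ on the disc $|w-w_0|\le l$. Apply Cauchy's estimate and the interpolation remainder formula to $\langle v,h_t\rangle$ for real unit vectors $v$. They show that, on this interval, $h_t$ differs from its interpolant at the nodes by at most
$$3l^{-P}\cdot2(l/2)^P=6\cdot2^{-P}\le e^{-\Lambda}.\tag{5}$$
The Lebesgue constant of the nodes is at most $1+\frac2\pi\log P\le P$.

**Duality.** Let $M$ be the maximum of $\|\sum_jV_j\|$ over the unit ball of the norm
$$\max\Big\{\sum_j\|V_j\|,\ e^\Lambda\max_t|\mu_t(V)|\Big\}.$$
We must bound $M$ from below. For each $i\le q$, the functional $V\mapsto\langle e_i,\sum_jV_j\rangle$ has norm at most $M$. By the Hahn–Banach theorem there are reals $c_{1i},\dots,c_{Ti}$ such that the polynomial
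$$F_i(w)=e_i-\sum_{t=1}^Tc_{ti}h_t(w)$$
satisfies
$$\max_j\|F_i(\lambda_j)\|+e^{-\Lambda}\sum_t|c_{ti}|\le M.\tag{6}$$
Since $\|h_t(\lambda_j)\|\le1$, this implies $Me^\Lambda\ge1$. By (5) and (6),
$$\|F_i\|\le(P+1)M\le7\Lambda M\quad\text{on }I.\tag{7}$$

Put $n=T/q$ and $m=\lceil n/\Lambda\rceil$. On the unit circle $\|h_t(w)\|\le T|1-w|$, so there
$$|\phi_m|\,\|F_i\|\le1+\frac{2T}mMe^\Lambda\le3q\Lambda Me^\Lambda.\tag{8}$$

**The determinant.** Let $\Delta(w)$ be the determinant of the matrix with rows $F_i(w)^\top$. Since $h_t(1)=0$, we have $\Delta(1)=1$.

Let $\mathbf C=(c_{ti})$, let $\mathbf Y$ have rows $v_t^\top$, and let $\mathbf Z$ be the $T\times T$ lower shift. The matrix with rows $h_t(w)^\top$ is $(1-w)(\mathrm{Id}-w\mathbf Z)^{-1}\mathbf Y$. Sylvester's identity and $\det(\mathrm{Id}-w\mathbf Z)=1$ give
$$\begin{aligned}\Delta(w)&=\det\big(\mathrm{Id}_q-(1-w)\mathbf C^\top(\mathrm{Id}_T-w\mathbf Z)^{-1}\mathbf Y\big)\\&=\det\big(\mathrm{Id}_T-w\mathbf Z-(1-w)\mathbf Y\mathbf C^\top\big).\end{aligned}$$
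The last matrix is $T\times T$ and affine in $w$. Hence $\deg\Delta\le T$.

**Conclusion.** Consider the subharmonic function
$$u=\tfrac1q\log|\Delta|+\log|\phi_m|-\log(7q\Lambda M).$$
By Hadamard's inequality, (7) gives $u\le0$ on $I$, and (8) gives $u\le\Lambda$ on the unit circle. At infinity, $u\le(n+m-1)\log|w|+O(1)$, and $m-1\le n/\Lambda$.

The maximum principle, applied inside and outside the circle, shows that $u$ is admissible for $((1+1/\Lambda)n,\Lambda)$. By (2) and $E\le\Lambda$,
$$-\log(7q\Lambda M)=u(1)\le E(n,\Lambda)+1.$$
Since $7e<20$, the lemma follows. ∎

### B.2 Proof of Theorem 1

**Instances.** Take the rates from Lemma 2, and put $\sigma=1/(8J\sqrt q)$. Let $\theta\in(\mathbb R^q)^J$ have independent coordinates, each with density $\frac2\sigma\sin^2(\pi s/\sigma)$ on $[0,\sigma]$. Put $\bar\theta=\sum_j\theta_j$.

Take $\mathcal X=\mathbb B$ and $\mathcal Z=[-1,1]$. All distributions are supported on $\{\pm1\}$, so they are determined by their means. Type $j$ has rate $\lambda_j$ and initial mean zero.

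- *Zero order and affine settings.* The types are equally likely, $\mathcal D_j(x)$ has mean $J\langle\theta_j,x\rangle$, and $\ell(x,z)=\frac12\|x\|^2-z$. Then $x^*=\bar\theta$. Put $v_t=x_t$ and $\hat\theta=\hat x$.
- *First order setting.* Type $j$ has probability $\theta_j/\bar\theta$, every $\mathcal D_j(x)$ has mean $\bar\theta$, $A=0$, and $\ell(x,z)=\frac12\|x\|^2-z\langle e_1,x\rangle$. Then $x^*=\bar\theta e_1$. Put $v_t=1$ and $\hat\theta=\langle e_1,\hat x\rangle$.

We have $J\|\theta_j\|\le1/8$. The Wasserstein distance between laws on $\{\pm1\}$ is the absolute difference of their means. So Assumption 1 holds with the stated constants, with equality in mixture dominance. In both cases $p_t$ has mean $\mu_t(\theta)\in[-1/8,1/8]$, where $\mu_0=0$. We reveal $z$ in every setting, which can only help the algorithm.

**A direction for each transcript.** It suffices to bound the Bayes risk of a deterministic algorithm. Such an algorithm has finitely many transcripts $o=(z_1,z_2,\dots)$. Each transcript determines the sampling times $t_l$, the inputs $v_t$, and the output. The joint density of $\theta$ and $o$ is
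$$\Pi(\theta,o)=\Pi_0(\theta)\prod_l\frac{1+z_l\mu_{t_l}(\theta)}2,$$
where $\Pi_0$ is the prior. For fixed $o$, each $\mu_t$ is linear in $\theta$. Both $\Pi$ and its gradient vanish on the boundary of the parameter cube.

For each $o$, let $V=V(o)$ be given by Lemma 2, and write $\partial_V$ for differentiation in $\theta$ along $V$. Integration by parts gives
$$\int(\hat\theta-\bar\theta)\,\partial_V\Pi\,d\theta=\Big(\sum_jV_j\Big)\int\Pi\,d\theta .$$
Take norms, sum over $o$, and apply the Cauchy–Schwarz inequality:
$$\frac{e^{-2E(T/q,\Lambda)}}{(20q\Lambda)^2}\le\mathbb E\|\hat\theta-\bar\theta\|^2\cdot\sum_o\int\frac{(\partial_V\Pi)^2}\Pi\,d\theta.\tag{9}$$

**The information term.** Since $\int\partial_V^2\Pi\,d\theta=0$, each integral in (9) equals $-\int\Pi\,\partial_V^2\log\Pi\,d\theta$. Moreover,
$$-\partial_V^2\log\Pi=\sum_{j,i}\frac{2\pi^2V_{ji}^2}{\sigma^2\sin^2(\pi\theta_{ji}/\sigma)}+\sum_l\frac{\mu_{t_l}(V)^2}{(1+z_l\mu_{t_l}(\theta))^2}.$$
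The second sum is at most $2Se^{-2\Lambda}=2$. In the first sum, use $V_{ji}^2\le1$. The resulting bound does not depend on $o$, so it can be integrated against the prior. The last factor in (9) is therefore at most
$$qJ\cdot4\pi^2/\sigma^2+2\le2600\,q^2J^3.$$
Finally, use $J\le6\Lambda\log_2(2\tau)$ and $\|\hat x-x^*\|\ge\|\hat\theta-\bar\theta\|$. ∎

## Appendix C. Proofs for the Zero Order Setting

### C.1 Proof of Lemma 3

Set $j=\min\{j_*,\lceil y\sqrt\tau\rceil\}$ and $m=\lceil\tau y^2/j^2\rceil$. With $\mathsf C_j$ the Chebyshev polynomial of degree $j$, let
$$g(w)=\frac{\mathsf C_j(e^{m/\tau}w^m)}{\mathsf C_j(e^{m/\tau})}=\sum_{i=0}^jc_iw^{im}.$$
Since $\lambda\le e^{-1/\tau}$ and $e^{m/\tau}\ge\cosh\sqrt{m/\tau}$,
$$\max_I|g|\le1/\cosh\big(j\sqrt{m/\tau}\big)\le2e^{-y}.$$
The absolute values of the coefficients of $\mathsf C_j$ sum to at most $(1+\sqrt2)^j$, and $\mathsf C_j(v)\ge v^j$ for $v\ge1$. Hence $\|c\|_1\le e^j$.

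Deploy $x$ for $jm+1\le\tau y^2/j_*+4y\sqrt\tau$ steps, and call the first of them offset $0$. At each offset $im$, average $s=\lceil2e^{2j+2y}\log(2/\varepsilon^2)\rceil$ losses. Combine these averages with the weights $c_i$.

By (1), the bias is at most $4\ell_*e^{-y}$. By Hoeffding's inequality, the fluctuation exceeds $\ell_*e^{-y}$ with probability at most $2\exp(-se^{-2j-2y}/2)\le\varepsilon^2$. The number of samples is $(j+1)s\le Cke^{3j_*+2y}$. ∎

*One sample per step.* Replace $m$ by $m+s$, and sample once at each offset $i(m+s)+l$ for $0\le l<s$. The polynomial in (1) is then $g\phi_s$, and the same error bounds hold. The number of added steps is at most the number of samples.

### C.2 The routines Grad and Hess

For $x\in\mathcal X$, $v,v'\in\mathcal X-x$ and $0<h\le1/2$, the Lipschitz Hessian gives
$$\langle\nabla\mathcal L(x),v\rangle=\frac{-3\mathcal L(x)+4\mathcal L(x+hv)-\mathcal L(x+2hv)}{2h}+O(h^2),$$
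$$\langle v',\nabla^2\mathcal L(x)v\rangle=\frac{\mathcal L(x+hv+hv')-\mathcal L(x+hv)-\mathcal L(x+hv')+\mathcal L(x)}{h^2}+O(h).$$
All the points involved lie in $\mathcal X$, by convexity. For a unit vector $v$, we can write $rv=(rv-x)-(0-x)$ as a difference of two elements of $\mathcal X-x$.

Now work coordinate by coordinate, with target accuracy $\delta'=\delta/\sqrt d$.

- Taking $h=c\sqrt{\delta'}$, the routine $\mathrm{Grad}(x,\delta)$ needs $6d$ values of accuracy $c'\delta'^{3/2}$.
- Taking $h=c\delta'$ and normalizing $v$, the routine $\mathrm{Hess}(x,v,\delta)$ needs $16d$ values of accuracy $c'\delta'^3$.

### C.3 Proof of Theorem 2

**Accuracy.** We have $N=\Theta(k)$, so the algorithm makes $O(dk)$ value estimates. They all succeed except with probability $O(dk\varepsilon^2)$. On the success event, we prove by induction that
$$\|x_t-x^*\|\le2R\vartheta^t,\qquad\|\hat g_t-\nabla\mathcal L(x_t)\|\le\delta_t.$$
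The first bound holds at $t=1$. By (4), both bounds at $t$ imply the first at $t+1$. The second bound is immediate when Grad is called.

In the remaining case, write $b=b_t$. Since $t>t_0b$ and $t<200B$, we have $b<B$. Thus $t/b$ is odd, and $b_{t'}\ge2b$. Also $\|x_t-x_{t'}\|\le4R\vartheta^{t-b}$. The error of $\hat g_t$ has three parts.

- The error inherited from $\hat g_{t'}$ is at most $\delta_{t'}\le\frac{\alpha R}2\vartheta^{t+3b}\le\vartheta\delta_t$.
- The error of Hess is at most $\frac{\alpha(1-\vartheta)}{16}\vartheta^{3b}\cdot4R\vartheta^{t-b}=\frac{1-\vartheta}2\delta_t$.
- The Taylor remainder is at most $8HR^2\vartheta^{2t-2b}=\frac{16HR}\alpha\vartheta^{t-4b}\delta_t\le\frac{1-\vartheta}2\delta_t$, because $t-4b\ge t_0-4$.

Their sum is at most $\delta_t$, which completes the induction. Hence, for small $\varepsilon$,
$$\mathbb E\|x_N-x^*\|^2\le\varepsilon/2+O(dk\varepsilon^2)\le\varepsilon.$$

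**Samples.** Since $b_t\le N/100$, we have $\delta_t\ge c\varepsilon^{0.51}$ and $\vartheta^{3b_t}\ge c\varepsilon^{0.015}$. Every call to Lemma 3 therefore has
$$e^{2y}\le C\max\{d^{3/2}\varepsilon^{-1.53},\ d^3\varepsilon^{-0.09}\}\le C\varepsilon^{-1.58}.$$
The total number of samples is at most
$$Cdk^2e^{3j_*}\varepsilon^{-1.58}\le S^{0.15}\varepsilon^{-1.7}\le S.$$

**Time.** Update $t$ uses $O(d)$ values with $y=O(b_t+\log d)$. For Grad, this follows from $t\le t_0b_t$. At most $N/b$ updates have $b_t=b$. By Lemma 3,
$$T\le Cd\sum_{b\in\{1,2,4,\dots,B\}}\frac Nb\left(\frac{\tau(b+\log d)^2}{\log S}+\sqrt\tau\,(b+\log d)\right).$$
Summing gives the stated bound. The last assertion of the theorem follows from the remark ending Appendix C.1. ∎

### C.4 Proof of Corollary 1

The denominator in Theorem 1 is $O(\varepsilon^{-12/30})$. For small $\varepsilon$, accuracy $\varepsilon$ therefore forces
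$$E(T/d,\Lambda)\ge k/4.\tag{10}$$

**(a)** Choose $\rho\ge2$ with $(\sqrt{\kappa_0}-1)\log\rho\ge8p$. Lemma 1(a) with $\kappa'=\kappa_0$, together with (10), gives
$$pk\le pk/2+\rho\kappa_0T/(d\tau).$$
This is the lower bound. Theorem 2 gives the upper bound.

**(b)** Combine (10) with Lemma 1(b). Theorem 2 again gives the upper bound.

**(c)** For the upper bound, apply the last assertion of Theorem 2 with $S=\lceil\tau^{2/3}\rceil$. For the lower bound, we may assume $T<\tau^2$, because $\tau^2\ge d\tau k^2$. The algorithm then has a budget $S$ with $\log S\le3\log\tau$, and the argument for (b) applies. ∎

## Appendix D. Proofs for the First Order and Affine Settings

### D.1 Proof of Lemma 4

By Lemma 1(c), we may assume $n\le\lceil\Lambda/s_I\rceil$. Write $E=E(n,\Lambda)$, and choose an admissible $u$ with $u(1)\ge E-1$.

Apply Lemma 5 with $\varphi=2u$ and $w_0=1$, and let $f$ be the resulting function. The growth bound on $u$ gives $\int_{|w|>1}|f|^2|w|^{-2n-4}<\infty$. By orthogonality of the monomials, $f$ is a polynomial of degree at most $n$.

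Put $l=\min\{\lambda-\lambda_-,1-\lambda\}$. For $w_1\in I$, the disc of radius $l/2$ about $w_1$ lies in the unit disc, and one of its radii lies in $I$. Comparison with the harmonic measure of the boundary circle in this slit disc gives
$$u(w)\le\frac{4\Lambda}\pi\arctan\sqrt{2|w-w_1|/l}\le2\Lambda\sqrt{|w-w_1|/l}.$$
Let $\delta=\min\{1/n,\ l/(4\Lambda^2)\}\ge c_I\Lambda^{-2}$. Then $u\le1$ within distance $\delta$ of $I$, and $u\le\Lambda+1$ within distance $\delta$ of the unit circle.

For $|w|\le1$, the sub-mean inequality for $|f|^2$ and Lemma 5 yield
$$|f(w)|\le\frac C\delta\exp\Big(\sup_{|w'-w|\le\delta}u(w')-u(1)\Big).$$
Thus $|f|\le C_I\Lambda^2e^{-E}$ on $I$, and $|f|\le C_I\Lambda^2e^{\Lambda-E}$ on the unit circle. The second bound also holds for each of the $n+1=O_I(\Lambda)$ coefficients. Take the coefficients of $g$ to be the real parts of those of $f$. ∎

### D.2 Proof of Theorem 3

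We may take $C_I\ge1$. If $s=0$, then $e^{-2E}\ge1/S\ge c/(q\Lambda)$, and the bound is trivial. So assume $s\ge1$.

In both settings $\|\psi_i\|\le C\sqrt q$. In the first order setting this uses $\|A\|_{\rm op}\le\gamma$, which follows from Assumption 1(c).

The deployments are fixed in advance. So the weighted samples are independent, and each iterate is independent of the batch used to update it. By (1) and Lemma 4, each gradient estimate has root mean square error at most
$$Cq^{3/2}\Big(\max_I|g|+\frac{\|c\|_1}{\sqrt s}\Big)\le C\,C_I\,q^2\Lambda^{7/2}e^{-E}.$$
Take $L^2$ norms in (4) and iterate. Since $(1-\alpha^2/(2G^2))^N\le e^{-\Lambda}\le e^{-E}$, the theorem follows. ∎

### D.3 Proof of Corollary 2

For the upper bound, take $n=\lceil\Lambda/s_I\rceil=(1+o(1))k/(2s_I)$. By Lemma 1(c), $E(n,\Lambda)=\Lambda$. Theorem 3 then gives error $O(\Lambda^7/S)$, which is at most $\varepsilon$ for small $\varepsilon$.

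For the lower bound, suppose that $T/q\le(1-\delta)k/(2s_I)$ along a sequence $\varepsilon\to0$, with $\delta\in(0,1)$ fixed. Since $\Lambda\le(1+o(1))k/2$, monotonicity and homogeneity give
$$2E(T/q,\Lambda)\le(1+o(1))\,k\,E\big((1-\delta)/s_I,\,1\big).$$
By Lemma 1(c), the last factor is a constant less than one. Theorem 1 then shows that the error exceeds $\varepsilon$ for small $\varepsilon$. ∎
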